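# The Price of Delay Tolerance in Fast-Lipschitz Optimization: A Threshold in the Packet Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast-Lipschitz problems are solved by iterating their constraints, and tolerance of outdated information is one reason for doing so. We study what this tolerance costs when arbitrary auxiliary variables are allowed. We consider time-invariant, locally Lipschitz iterations in which each node evaluates its own constraint and its derivatives at finitely many points, and has at most a fading private memory. We require geometric convergence, uniformly over the problem class, from arbitrary initial packets and under arbitrary delays and reordering.

For smooth problems with $n$ variables, $\|\nabla f\|_\infty\le q<1/2$ and no curvature bound, such an iteration needs at least $C^{-n}(qn)^{n-d}$ distinct packets if each holds at most $d<n$ numbers. Here $C$ is an absolute constant. Conversely, $n$ packets of length $n$ suffice, and so do $(Cqn)^n$ scalar packets when $qn\ge1$. For fixed $q$, the required number therefore falls from $n^{\Theta(n)}$ to at most $n$ as the length grows from $(1-\varepsilon)n$ to $n$. The same results hold, with $q\sqrt n$ in place of $qn$, for strongly convex minimization with condition number at most $(1+q)/(1-q)$ when each node evaluates one partial derivative. For scalar packets without private memory, the lower bound needs neither Lipschitz updates nor a geometric rate.

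## I. Introduction

In a Fast-Lipschitz problem, the optimum under the constraints $x\le f(x)$ is the fixed point of $f$. Node $i$ of a network can then take part in the solution by repeating $x_i:=f_i(x)$, with no multipliers and no coordinator. The framework was introduced by Fischione [1] and extended by Jakobsson, Fischione and Weeraddana [2]. It generalizes power control with standard interference functions [3], [4], and some of its qualifying conditions place no restriction on the signs of $\nabla f$.

In a real network, packets are late, lost or reordered. Convergence under outdated information is listed among the benefits of the framework in [2, Sec. III-B]. The classical guarantee of this kind requires contraction in a weighted maximum norm [5], [6]. The sign-free qualifying conditions give contraction in the $\ell_1$ norm instead. One may hope to bridge this gap by damping the iteration, or by adding multipliers, copies or other auxiliary variables. We ask whether any such repair is possible, and at what cost.

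The known converse results concern a given iteration. Chazan and Miranker [7] characterized the linear iterations that converge asynchronously, and Tsitsiklis [8] gave Lyapunov conditions for nonlinear ones. They do not exclude a different iteration for the same problem. Indeed, there are delay-tolerant methods that need no diagonal dominance, both for linear equations [9] and for convex optimization [10], [11]. In these methods the nodes exchange copies of the entire decision vector.

Lower bounds on the dimension of messages have been studied for economic mechanisms [12], including locally stable ones [13]. Quadratic communication bounds are known for linear algebraic problems [14], [15]. None of these bounds is caused by delays. For the problems considered here, $n$ scalar variables suffice in synchronous operation.

In this paper, we 1) prove an exponential lower bound on the number of variables of every delay-tolerant iteration with short packets, in the model of Section II, 2) show that the bound is tight for scalar packets up to a factor $2^{O(n)}$, and 3) locate the packet length at which the cost collapses, to within $o(n)$. Within this model, sending almost the entire vector in one piece is thus the only way to avoid an exponential cost. We know of no earlier result of this kind.

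The idea of the lower bound is to show each node only states in which it has no reason to move. These states are equilibria of nearby problems in which that node would make exactly the same observations. Short packets from different such equilibria can be spliced together indefinitely.

Section II defines the problems and the iterations. Section III proves the lower bound, and Section IV discusses special cases. Section V relaxes the assumptions for scalar packets. Section VI constructs the iterations that give the upper bounds, and Section VII concludes.

## II. Preliminaries

### A. Notation

Throughout, $p\in\{1,2\}$ and $0<q<1/2$. We write $\mathcal B$ for the unit ball of $\ell_p^n$, $\operatorname{lip}(g)$ for the Lipschitz constant of $g$ in the $\ell_p$ norm, and $\mathcal D=[-1,1]^n$. The volume formulas for $\mathcal B$ give
$$
\mathcal D\subseteq n^{1/p}\mathcal B,\qquad \operatorname{vol}(n^{1/p}\mathcal B)\le e^n\operatorname{vol}(\mathcal D).\tag{1}
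$$
As in [2], $\nabla f$ is the transposed Jacobian. Its maximum absolute row sum $\|\nabla f\|_\infty$ is therefore the $\ell_1$ operator norm of the Jacobian. Smooth means $C^\infty$.

### B. Two problem classes

**Definition 1.** A map $\mathbb R^n\to\mathbb R^n$ is *admissible* if it is smooth and, when $p=2$, a gradient. The class $\mathcal F_p(q)$ consists of the admissible maps $f:\mathbb R^n\to\mathcal D$ with $\operatorname{lip}(f)\le q$. We call such a map an *instance*, and its unique fixed point $x^\star(f)$ its *solution*.

For $p=1$, the instance represents the problem
$$
\max\ \mathbf 1^Tx\quad\text{s.t.}\quad x\le f(x).\tag{2}
$$
Since $\|\nabla f\|_\infty<1/2$, it satisfies the sign-free qualifying condition of [2], which is the case $k=\infty$ there. Optimality is also easy to check directly. If $\sigma=f(x)-x\ge0$, then $\|x-x^\star\|_1\le\|\sigma\|_1/(1-q)$, and so
$$
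\mathbf 1^T(x-x^\star)\le q\|x-x^\star\|_1-\|\sigma\|_1\le-\frac{1-2q}{1-q}\|\sigma\|_1 .
$$

For $p=2$ and $f=\nabla\phi$, the instance represents
$$
\min\ \tfrac12\|x\|_2^2-\phi(x).\tag{3}
$$
The Hessian of this objective has eigenvalues in $[1-q,1+q]$. Evaluating $f_i$ amounts to evaluating its $i$th partial derivative.

All bounds will be expressed through
$$
\theta=q\,n^{1/p},
$$
which bounds the Lipschitz constant of every instance in the maximum norm.

### C. Schemes and delays

**Definition 2.** A *scheme* with $N$ packets of length at most $d$ has variables $y_1,\dots,y_N$, called *packets*. Each is a real vector of dimension at most $d$ and is owned by one of the nodes $1,\dots,n$. Node $i$ may also have a private memory $z_i$ of any finite dimension. An *update* of node $i$ has three steps.

1. The node reads its memory and one version of every packet. These versions form its *view*.
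2. It makes a fixed finite number of *queries*. A query at $u\in\mathbb R^n$ returns $f_i(u)$ and the derivatives of $f_i$ at $u$ up to a fixed order. Each query point is a function of the memory, the view and the earlier answers in this update.
3. From the memory, the view and the answers, it computes a new memory and new versions of its packets.

The scheme also has an output map $\Psi$ from the packets to $\mathbb R^n$. All these functions are locally Lipschitz and depend neither on time nor on the instance. The memory is *fading*: for a fixed norm and a fixed $\beta<1$, the new memory is a $\beta$-contraction of the old one, for every view and instance.

Note that $N$ counts variables, not transmissions. Every node may read every packet. Multipliers, momentum terms and copies can all be represented as packets, and a coordinator can be merged with node 1. The memory allows a node to use, for example, its own coordinate without delay.

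A *run* starts with initial memories and finitely many initial versions of each packet, and continues with a sequence of updates. A version is always read as a whole, but different packets may be read with different delays. Consecutive parts of the run are called *epochs* if every node updates in each epoch and updates in epoch $t$ read only versions from epochs $t-1$ and $t$. The initial versions form epoch $0$. Every totally asynchronous run in the sense of [5] can be divided into infinitely many epochs.

A *state* $s=(z,y)$ lists all memories and one version of each packet. Its norm is the largest of the norms of these parts.

**Definition 3.** A scheme is *delay tolerant* on $\mathcal F_p(q)$ if there is an integer $T$ with the following property. Every instance has a state $s^\star(f)=(z^\star,y^\star)$ with $\Psi(y^\star)=x^\star(f)$. For every $\rho>0$, if all initial memories and versions of a run are within $\rho$ of their values in $s^\star(f)$, then all those produced in epoch $T$ are within $\rho/2$.

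The integer $T$, the number of queries and the Lipschitz constants may depend arbitrarily on $n$ and $q$.

Let $S_f$ be the map given by $T$ synchronous rounds. For a delay-tolerant scheme, it at least halves the distance to $s^\star(f)$. Hence
$$
\|s-s^\star(f)\|\le2\|S_f(s)-s\|\quad\text{for every state }s.\tag{4}
$$
The state $s^\star(f)$ is the unique fixed point of $S_f$. Since a single round commutes with $S_f$, it also fixes $s^\star(f)$.

## III. A general lower bound

### A. Main result

**Theorem 4.** *There is an absolute constant $C$ such that, for $1\le d<n$, every delay-tolerant scheme on $\mathcal F_p(q)$ with $N$ packets of length at most $d$ satisfies*
$$
N\ge C^{-n}\theta^{\,n-d}.
$$

The theorem is proved in Section III-C. We first describe the perturbations that the proof uses.

### B. Perturbations of an instance

**Lemma 5.** *There is an absolute constant $A\ge1$ with the following properties.*

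*(a) For each $i$, there is an admissible map $\psi^i$ that equals the unit vector $e_i$ on $3\mathcal B$, is supported in the interior of $5\mathcal B$, and has $\operatorname{lip}(\psi^i)\le A$.*

*(b) Let $g$ be bounded and admissible, and let $U\subset\mathbb R^n$ be finite. There is an admissible $\tilde g$ that equals the constant $g(u)$ near each $u\in U$, with $\operatorname{lip}(\tilde g)\le A\operatorname{lip}(g)$ and $\sup\|\tilde g\|_\infty\le2\sup\|g\|_\infty$.*

The proof is in the Appendix. We set
$$
r=\frac{4A^2}{q},\qquad R=\frac{n^{1/p}}{r}=\frac{\theta}{4A^2}.\tag{5}
$$
Then $\mathcal D\subseteq Rr\mathcal B$ and $R\le n$. If $R<1$, Theorem 4 is trivial for $C\ge4A^2$. We therefore assume $R\ge1$.

Given an instance $f$ and a map $g$, a *$g$-shifted update* of node $i$ is one in which a query at $u$ returns the value $f_i(u)+g_i(u)$ together with the derivatives of $f_i$ alone. By Lemma 5(b), any finite collection of $g$-shifted updates consists of true updates for a single map $f+\tilde g$. This is the resisting-oracle device of [16].

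### C. Proof of Theorem 4

The proof has four steps.

1. We find an $n$-parameter family of states, each of which a node reproduces as soon as one scalar equation holds (Lemma 6).
2. We find a convex set of parameters in which, to first order, each packet is constant on large slices (Lemma 7).
3. We place separated bumps so that every slice meets a positive and a negative bump of every node (Lemma 8).
4. We use these facts to construct a run that makes no progress (Lemma 9).

The first step uses the cut-and-paste principle of message space theory [12]. The difficulty is that the scheme may query anywhere, and we handle it by an extremal choice of instance.

**Lemma 6.** *For a delay-tolerant scheme, there are an instance $f$ with solution $x^0$, a neighborhood $W$ of $x^0$, and a continuous map $b\mapsto s(b)=(z(b),y(b))$ on $W$, such that:*

*(a) $\operatorname{lip}(f)<q/(2n)$ and $\sup\|f\|_\infty<1$.*

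*(b) $s(x^0)=s^\star(f)$, and $\Psi(y(b))=b$ for all $b\in W$.*

*(c) Suppose that $g$ vanishes outside $W$, that $b\in W$, and that*
$$
g_i(b)=b_i-f_i(b).\tag{6}
$$
*Then a $g$-shifted update of node $i$ from the state $s(b)$ reproduces its memory and packets in $s(b)$.*

*(d) The map $s$ is differentiable at $x^0$.*

*Proof.* For any instance, consider the queries made in one round from its equilibrium $s^\star$. Call a query *central* if it is made at the solution. Among the instances satisfying (a), choose one, $\bar f$, with the fewest central queries. Let $\bar x$ be its solution. Choose $a>0$ so that its other queries are at Euclidean distance more than $3a$ from $\bar x$.

Let $\omega$ be smooth, equal to one within distance $a$ of $\bar x$, and zero beyond distance $2a$. For $b$ near $\bar x$, define
$$
f^b(x)=\bar f(x)+\nabla_x\big[\omega(x)\,\langle b-\bar f(b),\,x-\bar x\rangle\big].
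$$
This is an instance satisfying (a). It differs from $\bar f$ by the constant $b-\bar f(b)$ within distance $a$ of $\bar x$, and it agrees with $\bar f$ beyond distance $2a$. In particular, its solution is $b$. Put $s(b)=s^\star(f^b)$.

The map $(s,b)\mapsto S_{f^b}(s)$ is locally Lipschitz, and (4) gives
$$
\|s(b)-s(b')\|\le2\|S_{f^{b'}}(s(b))-S_{f^b}(s(b))\|.
$$
Taking $b=\bar x$ shows that $s$ is bounded near $\bar x$. The same inequality then shows that it is Lipschitz there.

The equilibrium query points thus depend continuously on $b$. On a small open neighborhood $W$ of $\bar x$, of radius less than $a$, the noncentral queries of $\bar f$ stay beyond distance $3a$. By minimality, all the remaining queries stay central, that is, they are made exactly at $b$.

By Rademacher's theorem, $s$ is differentiable at some $x^0\in W$. Set $f=f^{x^0}$. Then (a), (b) and (d) hold.

For (c), compare the $g$-shifted answers for $f$ with the true answers for $f^b$. At a noncentral query they agree, because $g=0$ there and $f=f^b$ nearby. At a central query they agree by (6), because $f^b-f$ is the constant $b-f(b)$ near $b$. By induction over the queries, the update is the same as for $f^b$, which fixes $s(b)$. ∎

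The next lemma is a convex analogue of finding a subgraph of large minimum degree by repeatedly deleting vertices of small degree.

**Lemma 7.** *Let $U_1,\dots,U_N$ be subspaces of dimension $n-d$. There is a compact convex set $\mathcal S\subseteq\mathcal D$ of positive volume such that every slice $\Phi=\mathcal S\cap(v+U_j)$, with $v\in\mathcal S$ and $1\le j\le N$, satisfies*
$$
\operatorname{vol}(\Phi+r\mathcal B)\ge\frac{R^{\,n-d}}{2Ne^n}\operatorname{vol}(r\mathcal B).\tag{7}
$$

*Proof.* Let $\pi_j$ be the orthogonal projection onto $U_j^\perp$, and put
$$
\tau_j=\frac{\operatorname{vol}(\mathcal D)}{2N\operatorname{vol}_d(\pi_j\mathcal D)}.
$$
Start with $\mathcal D$ and cycle through $j=1,\dots,N$ forever. At a step of type $j$, delete all slices parallel to $U_j$ whose $(n-d)$-dimensional volume is less than $\tau_j$. The remaining set is convex by the Brunn–Minkowski inequality. It is compact because slice volume is upper semicontinuous.

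The sets deleted at different steps of type $j$ have disjoint images under $\pi_j$. By Fubini's theorem, their total volume is at most $\tau_j\operatorname{vol}_d(\pi_j\mathcal D)=\operatorname{vol}(\mathcal D)/(2N)$. The intersection $\mathcal S$ of all the remaining sets therefore has at least half the volume of $\mathcal D$.

Fix $v\in\mathcal S$ and $j$. The slices through $v$ parallel to $U_j$ decrease to $\Phi$, and they have volume at least $\tau_j$ after every step of type $j$. Hence $\operatorname{vol}_{n-d}(\Phi)\ge\tau_j$. Every nonempty slice of $\Phi+r\mathcal B$ parallel to $U_j$ contains a translate of $\Phi$. It follows that
$$
\operatorname{vol}(\Phi+r\mathcal B)\ge\tau_j\operatorname{vol}_d(\pi_j(r\mathcal B))\ge\tau_jR^{-d}\operatorname{vol}_d(\pi_j\mathcal D)=\frac{\operatorname{vol}(\mathcal D)}{2NR^d}.
$$
By (1), $\operatorname{vol}(\mathcal D)\ge e^{-n}R^n\operatorname{vol}(r\mathcal B)$, which proves (7). ∎

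We now choose the centers of the bumps by a random net argument in the style of [17].

**Lemma 8.** *There is an absolute constant $C_0$ with the following property. One can choose finitely many points, more than $10r$ apart in $\ell_p$, and give each one of $2n$ colors, so that every compact convex $\Phi\subseteq\mathcal D$ with*
$$
\operatorname{vol}(\Phi+r\mathcal B)\ge C_0^n\operatorname{vol}(r\mathcal B)
$$
*is within distance $3r$ of a point of each color.*

*Proof.* Rescale so that $r=1$ and $\Phi\subseteq R\mathcal B$. Let $\mathcal N$ be a maximal subset of $(R+2)\mathcal B$ with pairwise distances greater than one. By comparing volumes, a ball of radius $t$ contains at most $(2t+1)^n$ points of $\mathcal N$. In particular, $|\mathcal N|\le(2n+5)^n$.

We first reduce to finitely many sets. Put $K=\Phi+\mathcal B$. The identity
$$
\int_K\operatorname{vol}\big(K\cap(2w-K)\big)\,dw=2^{-n}\operatorname{vol}(K)^2
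$$
shows that $K$ contains a centrally symmetric convex body $K_0$ of volume at least $2^{-n}\operatorname{vol}(K)$. In the norm defined by $K_0$, a maximal $1/2$-separated subset of $K_0$ has at most $5^n$ points. Comparing support functions shows that its convex hull $\Pi_0$ contains the concentric copy of $K_0$ of half the size. Thus $\operatorname{vol}(\Pi_0)\ge(C_0/4)^n\operatorname{vol}(\mathcal B)$.

Move each vertex of $\Pi_0$ to a point of $\mathcal N$ within distance one, and let $\Pi$ be the resulting convex hull. Then $\Pi\subseteq\Phi+2\mathcal B$ and $\Pi_0\subseteq\Pi+\mathcal B$. Let $\mathcal N(\Pi)$ consist of the points of $\mathcal N$ within distance one of $\Pi$. These points are within distance three of $\Phi$, and the balls of radius two around them cover $\Pi_0$. Hence
$$
|\mathcal N(\Pi)|\ge(C_0/8)^n.\tag{8}
$$
There are at most $|\mathcal N|^{5^n}$ possible polytopes $\Pi$.

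Mark each point of $\mathcal N$ independently with probability $21^{-n}$, and give it an independent uniform color. Keep a marked point if no other marked point is within distance ten. A given point is kept with a given color with probability at least $21^{-n}/(2en)$. These events are mutually independent for points more than twenty apart.

By (8) and greedy selection, $\mathcal N(\Pi)$ contains at least $(C_0/328)^n$ points more than twenty apart. The probability that some $\Pi$ satisfying (8) has no kept point of some color in $\mathcal N(\Pi)$ is therefore at most
$$
2n\,(2n+5)^{n5^n}\exp\Big(-\frac{(C_0/6888)^n}{2en}\Big).
$$
For a sufficiently large $C_0$, this is less than one for every $n$. ∎

The last lemma combines the three preceding ones.

**Lemma 9.** *A delay-tolerant scheme satisfies $N>R^{\,n-d}/\big(2(eC_0)^n\big)$.*

*Proof.* Suppose otherwise. Take $f$, $x^0$, $W$ and $s(\cdot)$ from Lemma 6. The derivative of $y_j(\cdot)$ at $x^0$ has rank at most $d$, so its kernel contains a subspace $U_j$ of dimension $n-d$. Let $\mathcal S$ be given by Lemma 7. By (7), Lemma 8 applies to all its slices.

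*The perturbation.* Name the colors $(i,+)$ and $(i,-)$. At each point $w$ of color $(i,\pm)$, place the bump $\pm2\psi^i((x-w)/r)$, and let $g$ be the sum of the bumps. Their supports are disjoint, so $\operatorname{lip}(g)\le2A/r=q/(2A)$. On every slice of $\mathcal S$, every component $g_i$ takes both values $2$ and $-2$.

For small $\lambda>0$, put
$$
g^\lambda(x)=\lambda\,g\big((x-x^0)/\lambda\big),\qquad s[v]=s(x^0+\lambda v),
$$
and define $z[v]$ and $y[v]$ likewise. The map $g^\lambda$ vanishes outside $W$. By Lemmas 5(b) and 6(a), any finite collection of $g^\lambda$-shifted updates consists of true updates for one instance in $\mathcal F_p(q)$. Applying this to two updates with the same view shows that shifted updates also contract the memory by the factor $\beta$.

The map $g^\lambda$ has size $O(\lambda)$, and its Lipschitz constant does not depend on $\lambda$. Hence, on a fixed neighborhood of $s(x^0)$, the shifted updates have a Lipschitz constant $L$ independent of $\lambda$, and they differ from the updates for $f$ by $O(\lambda)$.

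*Reproducing one packet.* For $b=x^0+\lambda v$ with $v\in\mathcal D$, Lemma 6(a) gives
$$
|b_i-f_i(b)|\le2\lambda.\tag{9}
$$
Fix $v\in\mathcal S$ and a packet $j$, with owner $i$. The slice $\mathcal S\cap(v+U_j)$ is convex, and $g_i$ takes the values $\pm2$ on it. By (9) and the intermediate value theorem, the slice contains a point $v'=v'(v,j)$ such that $g^\lambda$ satisfies (6) at $x^0+\lambda v'$. Node $i$ therefore reproduces its part of $s[v']$. Since $v'-v\in U_j$, differentiability gives
$$
\|y_j[v']-y_j[v]\|\le\eta(\lambda),\tag{10}
$$
where $\eta(\lambda)=o(\lambda)$ does not depend on $v$ or $j$.

*The run.* Fix distinct $v^1,v^2\in\mathcal S$ and a positive integer $k$. Define finite sets backward in time by
$$
\mathcal A_{kT}=\{v^1,v^2\},\qquad\mathcal A_{t-1}=\{v'(v,j):v\in\mathcal A_t,\ 1\le j\le N\}.
$$
Start with the memories $z(x^0)$ and the versions $y_j[v]$ for $v\in\mathcal A_0$. We construct a run of shifted updates in which epoch $t$ produces a version within $\epsilon_t$ of $y_j[v]$ for every $v\in\mathcal A_t$ and every $j$. Here $\epsilon_0=0$.

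In epoch $t$, treat the pairs $(v,j)$ one at a time. Give the owner $i$ of packet $j$ the view from epoch $t-1$ that approximates $y[v']$, and let it update repeatedly with this view. Its memory obeys
$$
\|z_i^{\rm new}-z_i[v']\|\le\beta\|z_i^{\rm old}-z_i[v']\|+L\epsilon_{t-1}.
$$
After finitely many updates, the memory error is at most $L\epsilon_{t-1}/(1-\beta)+\lambda^2$. By (10), one more update produces a version of packet $j$ within
$$
\epsilon_t=L'(\epsilon_{t-1}+\lambda^2)+\eta(\lambda)
$$
of $y_j[v]$, where $L'$ depends only on $L$ and $\beta$. A node that owns no packet updates once per epoch with any permitted view. For fixed $k$, all the errors are $o(\lambda)$. In particular, the Lipschitz estimates apply when $\lambda$ is small.

*The contradiction.* Choose one instance $\tilde f$ that realizes both this finite run and $T$ shifted synchronous rounds from $s(x^0)$. Those rounds move the state by $O(\lambda)$, so (4) gives $\|s(x^0)-s^\star(\tilde f)\|=O(\lambda)$. The run therefore starts within $C_1\lambda$ of $s^\star(\tilde f)$, where $C_1$ is independent of $k$ and $\lambda$. Applying Definition 3 $k$ times gives
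$$
\|y[v^1]-y[v^2]\|\le2^{1-k}C_1\lambda+2\epsilon_{kT}.
$$
On the other hand, $\Psi(y[v])=x^0+\lambda v$ and $\Psi$ is locally Lipschitz. The left side is thus at least $c_1\lambda$ for a constant $c_1>0$. Choosing first $k$ large and then $\lambda$ small gives a contradiction. ∎

Lemma 9 and (5) prove Theorem 4 with $C=8eA^2C_0$. ∎

## IV. Special cases

Let $N^\star(d)$ be the least number of packets of length at most $d$ in a delay-tolerant scheme on $\mathcal F_p(q)$. Theorem 4 and the constructions of Section VI give the following summary, after enlarging $C$.

| Regime | Number of packets |
|---|---|
| $\theta<1$ | $N^\star(d)\le n$ |
| $\theta\ge1$ and $d<n$ | $C^{-n}\theta^{\,n-d}\le N^\star(d)\le(C\theta)^n$ |
| $d\ge n$ | $N^\star(d)\le n$ |

The first row is classical. When $\theta<1$, the plain iteration $x_i:=f_i(x)$ reduces the maximum-norm error by the factor $\theta$ in every epoch.

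We first fix the contraction factor and vary the packet length.

**Corollary 10.** *Fix $q$ and $\varepsilon>0$, and let $n\to\infty$.*

*(a) A delay-tolerant scheme with $2^{O(n)}$ packets has a packet of length at least $n-O(n/\log n)$.*

*(b) If $d\le(1-\varepsilon)n$, then $N^\star(d)=n^{\Theta(n)}$.*

*(c) If $d=o(n)$, then $N^\star(d)=n^{(1/p+o(1))n}$.*

*Proof.* Take logarithms in the second row of the table and use $\log\theta=\frac1p\log n+O(1)$. ∎

We next restrict the packet length and vary the contraction factor.

**Corollary 11.** *If $d\le n/2$ and $\theta\ge4C^2$, then $N^\star(d)\ge2^n$.*

*Proof.* Theorem 4 gives $N^\star(d)\ge C^{-n}(4C^2)^{n/2}$. ∎

For these classes, the classical condition $\theta<1$ is thus necessary up to an absolute constant for every subexponential scheme with $d\le n/2$. For problem (2), the exponential cost begins when $\|\nabla f\|_\infty$ is of order $1/n$, although the fixed point remains optimal up to $1/2$. For problem (3), it begins at condition number $1+O(n^{-1/2})$.

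## V. Relaxed assumptions for scalar packets

Fast-Lipschitz form has one scalar variable per constraint. For scalar packets, we can remove the Lipschitz assumption, the geometric rate and the uniformity over instances.

**Theorem 12.** *Consider a scheme with $N$ scalar packets and no private memory, whose functions are only assumed continuous. Suppose that each $f\in\mathcal F_p(q)$ has a point $y^\star$ with $\Psi(y^\star)=x^\star(f)$ and the following property. For all $\rho,\epsilon>0$, there is $T=T(f,\rho,\epsilon)$ such that every run started within $\rho$ of $y^\star$ stays within $\epsilon$ of it from epoch $T$ on. Then $N\ge C^{-n}\theta^{\,n-1}$ for an absolute constant $C$.*

The proof uses Gale's lemma [18]. Let $\Delta$ be the standard simplex in $\mathbb R^m$, and let $E_l^a\subseteq\Delta$ be closed for $1\le a,l\le m$. Suppose that, for each $a$, every $t\in\Delta$ lies in some $E^a_l$ with $t_l>0$. The lemma states that $\bigcap_aE^a_{\sigma(a)}\ne\emptyset$ for some permutation $\sigma$.

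*Proof.* Again we may assume $R\ge1$. We first check that parts (a)–(c) of Lemma 6 remain valid. The point $y^\star$ is a fixed point, being the limit of a continuous synchronous iteration. It remains to see that $y^\star(f^b)$ is continuous in $b$. Some number of synchronous rounds maps a given closed ball around $y^\star(f^b)$ into its interior. The same holds for $f^{b'}$ when $b'$ is near $b$, so $y^\star(f^{b'})$ lies in that ball.

Next we choose well-separated rays. By (1), a maximal $23r$-separated subset of $\mathcal D$ has at least $(R/(23e))^n$ points. At least a fraction $1/(R+1)$ of them have $\ell_p$ norms in one interval of length $r$. Shrink these radially to a common norm. If
$$
2N\le\frac{(R/(23e))^n}{R+1},\tag{11}
$$
we obtain $2N$ points $v^l\in\mathcal D$ of equal norm that are more than $20r$ apart. Their common norm exceeds $10r$.

The sets $t(v^l+5r\mathcal B)$, $t>0$, avoid the origin and are disjoint for different $l$. Indeed, an intersection would give $\|v^l-\alpha v^{l'}\|_p\le10r$ for some $0<\alpha\le1$, after possibly exchanging $l$ and $l'$. Equality of the norms would then give $(1-\alpha)\|v^{l'}\|_p\le10r$, and hence $\|v^l-v^{l'}\|_p\le20r$.

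Fix a small $\lambda>0$ and take $m=2N$. For $t\in\Delta$, put $b^l=x^0+\lambda t_lv^l$. For each signed packet $a=(j,\pm)$, let $E^a_l$ be the set of $t$ for which $l$ maximizes
$$
\max\big\{0,\ \pm\big(y_j(b^l)-y_j(x^0)\big)\big\}.
$$
These sets are closed. Some maximizer always has $t_l>0$, because the expression vanishes when $t_l=0$. Gale's lemma gives a point $t$ and assigns a different maximizer to each signed packet.

Let $\mathcal Y$ be the smallest box containing $y(x^0)$ and all the points $y(b^l)$. Each endpoint of its $j$th interval is attained at $x^0$ or at the point assigned to the corresponding signed packet. For each $l$ with $t_l>0$, let $i$ own the packet assigned to $l$, and add to $f$ the bump
$$
\big(b^l_i-f_i(b^l)\big)\,\psi^i\Big(\frac{x-b^l}{\lambda t_lr}\Big).
$$
The supports are disjoint, lie in $W$ and avoid $x^0$. By (9) with $\lambda t_l$ in place of $\lambda$, each bump has Lipschitz constant at most $2A/r\le q/2$. For small $\lambda$, the result is therefore an instance.

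The added map is constant near $x^0$ and near each $b^l$, so the shifted updates in Lemma 6(c) at these points are true updates for this instance. Thus the update of packet $j$ attains both endpoints of its interval from views in $\mathcal Y$. By continuity, it attains the whole interval. Working backward through the epochs, every point of $\mathcal Y$ can be produced in an arbitrarily late epoch from initial versions in $\mathcal Y$.

The box is not a single point, since $\Psi(y(b^l))=b^l\ne x^0$ for some $l$. This contradicts the assumed convergence. Hence (11) fails, and the theorem follows from (5). ∎

## VI. Examples of delay-tolerant schemes

The following two schemes use no private memory and no derivatives.

### A. Full-length packets

**Proposition 13.** *There is a delay-tolerant scheme on $\mathcal F_p(q)$ with $n$ packets of length $n$.*

*Proof.* We run the Gauss–Seidel method on a ring. Node $i$ reads $y_{i-1}$, with indices taken modulo $n$, replaces its $i$th coordinate by $f_i(y_{i-1})$, and publishes the result as $y_i$. The output is $y_n$. A version produced in epoch $t$ arises from one initial version by at least $t$ consecutive cyclic steps. It therefore suffices to show that these steps converge geometrically, uniformly over the class. Let $\delta_i$ be the move of coordinate $i$ during a sweep.

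For $p=1$, take $V=\|f(x)-x\|_1$. A step cancels the $i$th residual and then changes the residual vector by at most $q|\delta_i|$. Thus $V$ never increases, and over a sweep,
$$
V_{\rm new}\le V-(1-q)\|\delta\|_1,\qquad V_{\rm new}\le q\|\delta\|_1.
$$
Together these give $V_{\rm new}\le qV$.

For $p=2$, let $V$ be the optimality gap in (3). Each step decreases it by at least $(1-q)\delta_i^2/2$. After a sweep, each partial derivative of the objective has magnitude at most $q\|\delta\|_2$. Strong convexity gives
$$
V_{\rm new}\le\frac{nq^2\|\delta\|_2^2}{2(1-q)}\le n(V-V_{\rm new}).
$$
In both cases, $V$ is within constant factors of $\|x-x^\star\|_p^p$. ∎

### B. Scalar packets

The second scheme combines a polyhedral Lyapunov function [19] with an extension formula in the spirit of McShane [20]. The facets of the polytope are made small, so that knowing one linear functional to be extreme almost determines the whole vector.

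**Theorem 14.** *There is a delay-tolerant scheme on $\mathcal F_p(q)$ with at most $n\big(52e(\theta+1)\big)^n$ scalar packets.*

*Proof.* *The polytope.* Let $m=\lceil12n^{1/p}(\theta+1)\rceil$. Let $\chi$ be the piecewise linear interpolant of $\frac23|t|^p+\frac13t^2$ at the multiples of $1/m$, and put
$$
K=\Big\{x:\sum_i\chi(x_i)\le1\Big\}.
$$
For $p=1$ we have $\mathcal B\subseteq K\subseteq\frac32\mathcal B$. For $p=2$, the bounds $t^2\le\chi(t)\le t^2+1/(4m^2)$ give $\frac23\mathcal B\subseteq K\subseteq\mathcal B$. Every instance is therefore a $3/4$-contraction in the norm $\|\cdot\|_K$ with unit ball $K$. All distances in $\mathbb R^n$ below refer to this norm.

On a facet of $K$, the convex functions $\chi(x_i)$ have constant sum, so each is affine there. Since $\chi$ has a corner at every multiple of $1/m$, the facet lies in one grid cube of side $1/m$. Each cube contains at most one facet, and the cubes meeting $K$ lie in $2\mathcal B$. By (1), the number of facets is at most
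$$
(2m)^n\operatorname{vol}(\mathcal B)\le\big(52e(\theta+1)\big)^n.
$$
Write the facets as $\{x\in K:\langle\xi,x\rangle=1\}$ for $\xi\in\Xi$. Then $\Xi=-\Xi$ and $\|\xi\|_1\le\frac32n^{1/p}$.

*An averaging inequality.* Define
$$
w_{i,\xi}(x)=\langle\xi,x\rangle+n\gamma\,\xi_i\big(f_i(x)-x_i\big).
$$
There is an $h>0$ such that every $x\in K$ is within $h(1-\langle\xi,x\rangle)$ of the facet $\xi$. To see this, write $x$ as a convex combination of vertices and replace those outside the facet by one inside it. Choose $\gamma\in(0,1)$ so that, for every instance, the second term of $w_{i,\xi}$ has Lipschitz constant at most $\min\{1/h,1/2\}$. Then $w_{i,\xi}$ attains its maximum over $x^\star+\rho K$ on the facet corresponding to $\xi$.

On that facet, $f_i(x)-x_i$ varies by at most $(\theta+1)\rho/m$. At each of its points, contraction gives $\langle\xi,f(x)-x\rangle\le-\rho/4$. Since $\|\xi\|_1(\theta+1)/m\le1/8$, replacing the $n$ maximizers by a common point of the facet yields
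$$
\frac1n\sum_i\ \max_{x^\star+\rho K}w_{i,\xi}\le\langle\xi,x^\star\rangle+(1-\gamma/8)\rho.\tag{12}
$$
Replacing $\xi$ by $-\xi$ gives the corresponding bound for the minima.

*The updates.* Node $i$ owns one packet $y_{i,\xi}$ for each $\xi\in\Xi$. The map $Ex=(\langle\xi,x\rangle)_{\xi\in\Xi}$ is an isometry into the maximum norm. Fix a linear left inverse $D$ of $E$, and let $\kappa$ be its norm. From its view, a node forms
$$
\bar y_\xi=\frac1n\sum_ly_{l,\xi},\qquad\hat x=D\bar y,\qquad\varrho(c)=\|\bar y-Ec\|_\infty,\qquad\delta=\varrho(\hat x).
$$
For $\epsilon\in(0,1)$, fix a finite $\epsilon$-net $\mathcal U$ of $\epsilon^{-1}K$ that contains $0$, and a finite $\epsilon^2$-net $\mathcal V$ of $K$. Put $c_u=\hat x+\delta u$ and $x_{u,v}=c_u+\varrho(c_u)v$. The update is
$$
y_{i,\xi}:=\min_{u\in\mathcal U}\ \max_{v\in\mathcal V}\ w_{i,\xi}(x_{u,v}),\tag{13}
$$
and the output is $\hat x$. This is a scheme in the sense of Definition 2.

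*Convergence.* Suppose that $\varrho(x^\star)\le\sigma$. Then $\|\hat x-x^\star\|_K\le\kappa\sigma$ and $\delta\le(1+\kappa)\sigma$. Moreover, $\varrho$ is 1-Lipschitz, and $\|c-x^\star\|_K\le\varrho(c)+\sigma$ for every $c$. Put $\sigma'=(1+2(1+\kappa)\epsilon)\sigma$. We make two observations.

- For some $u$, all the points $x_{u,v}$ lie in $x^\star+\sigma'K$. If $\|x^\star-\hat x\|_K\le\delta/\epsilon$, choose $c_u$ within $\epsilon\delta$ of $x^\star$. The distances to $x^\star$ are then at most $\sigma+2\epsilon\delta$. Otherwise $\delta<\epsilon\kappa\sigma$, and $u=0$ gives distances at most $\sigma+2\delta$.
- For every $u$, some point $x_{u,v}$ lies in $x^\star+\sigma'K$. The balls $c_u+\varrho(c_u)K$ and $x^\star+\sigma K$ intersect, and rounding a common point to the net costs at most $\epsilon^2\varrho(c_u)\le2\epsilon\delta$.

Hence the value in (13) lies in the interval $w_{i,\xi}(x^\star+\sigma'K)$.

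Let $\mathcal Y(\rho)$ be the product of the intervals $w_{i,\xi}(x^\star+\rho K)$. By (12), a view in $\mathcal Y(\rho)$ has $\varrho(x^\star)\le(1-\gamma/8)\rho$. It therefore produces versions in $\mathcal Y(\mu\rho)$, where
$$
\mu=\big(1+2(1+\kappa)\epsilon\big)(1-\gamma/8)<1
$$
for small $\epsilon$. The boxes are nested, so a run started in $\mathcal Y(\rho)$ lies in $\mathcal Y(\mu^t\rho)$ in epoch $t$.

Finally, by the choice of $\gamma$, the box $\mathcal Y(\rho)$ lies between the maximum-norm balls of radii $\rho/2$ and $3\rho/2$ around the point $y^\star_{i,\xi}=\langle\xi,x^\star\rangle$. Definition 3 thus holds for any $T$ with $\mu^T\le1/6$. ∎

This scheme makes very many queries and is not meant for implementation. Its role is to show that Theorems 4 and 12 are tight for scalar packets, up to a factor $2^{O(n)}$, when $\theta\ge1$.

## VII. Conclusions and future work

Under the sign-free qualifying condition, a Fast-Lipschitz problem is solved synchronously with $n$ scalar variables. Within the model of Section II, auxiliary variables cannot make this solution tolerate arbitrary delays at a moderate cost. For fixed $q$, every scheme with packets of length at most $(1-\varepsilon)n$ needs $n^{\Omega(n)}$ of them, whereas $n$ full-length packets suffice. The same holds for well-conditioned convex minimization from partial derivatives.

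Several questions are not settled here.

- The lower bound uses instances with arbitrarily large second derivatives. With a known curvature bound, the cost may be much smaller.
- Our runs use reordering and arbitrary initial packets, and our private memories fade. Protocols that rely on ordered channels, a clean start or persistent counters are outside the model.
- The nodes access their constraints through finitely many queries. We do not know whether the bound survives exact global minimization within each update.
- When $d$ is a fixed fraction of $n$, the exponents $n-d$ and $n$ in our bounds differ. The exact trade-off in this range remains open.

## Appendix

*Proof of Lemma 5.* Let $p=1$. For (a), take the function of $\|x\|_1$ that equals one up to $7/2$, vanishes beyond $9/2$, and is linear in between. Convolve it with a smooth probability density supported in $\frac14\mathcal B$, and multiply by $e_i$. The result has Lipschitz constant at most one.

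For (b), choose a smooth $\zeta:\mathbb R\to\mathbb R$ with $0\le\zeta'\le2$ that equals the constant $t$ near each of the finitely many numbers $t$ occurring as coordinates of points of $U$. Then $\tilde g(x)=g(\zeta(x_1),\dots,\zeta(x_n))$ has the required properties with constant two.

Let $p=2$. Fix a smooth radial function $\omega$ that equals one on a neighborhood of $3\mathcal B$ and is supported in $4\mathcal B$, with a radial profile independent of $n$. Its gradient and the operator norm of its Hessian are bounded by absolute constants. For (a), take $\psi^i=\nabla(\omega(x)x_i)$.

For (b), write $g=\nabla\phi$, and let $\phi_u$ be the affine function tangent to $\phi$ at $u$. For small $\epsilon>0$, put
$$
\tilde g=\nabla\Big[\phi-\sum_{u\in U}\omega\Big(\frac{x-u}{\epsilon}\Big)(\phi-\phi_u)\Big].
$$
The terms of the sum have disjoint supports, and $\tilde g=g(u)$ near $u$. On the support of the term indexed by $u$, the function $\phi-\phi_u$, its gradient and its Hessian are bounded by $8\epsilon^2\operatorname{lip}(g)$, $4\epsilon\operatorname{lip}(g)$ and $\operatorname{lip}(g)$, respectively. The product rule gives $\operatorname{lip}(\tilde g)\le A\operatorname{lip}(g)$ for an absolute constant $A$. It also shows that $\tilde g\to g$ uniformly as $\epsilon\to0$, which gives the bound on the supremum. ∎
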